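\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\providecommand{\norm}[1]{\lVert#1\rVert}
\providecommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\av}[1]{\overline{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sss}{sss}

\title[Guaranteed components for unknown clusters]{Guaranteed principal components for weighted data of unknown cluster structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{62H25, 62H30}
\keywords{dimension reduction, Gaussian mixture models, Fisher's subspace, radial weighting, invariant coordinate selection}

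\begin{document}

\begin{abstract}
Nowakowska, Koronacki and Lipovetsky approximate the Fisher's subspace of a balanced mixture of $k$ Gaussian distributions by isotropization, radial weighting and PCA. We ask how many of the resulting components can be trusted when the clusters share a covariance matrix and their centers are only known to be affinely independent. For $k\le4$ all $k-1$ leading components are consistent. For larger $k$ the first two always are, but for $k=5$ and every $k\ge7$ the third may be pure noise, however far apart the clusters lie. We then show that no other weighting function removes the difficulty. For every radial weight and every $k\ge5$ at most three components are guaranteed, and for some balanced mixture at most four eigenvalues differ from the noise eigenvalue at all. Among all mixing proportions with $k\ge4$, four equal ones are the only case in which some weight always puts the Fisher's subspace at one end of the spectrum. In contrast, a randomly drawn weighting parameter, used with both ends of the spectrum, recovers the whole subspace of any given mixture with probability one.
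\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{State-of-the-art}

Data in isotropic position has no principal directions, but it may acquire them once the observations are weighted according to their distance from the center. Brubaker and Vempala \cite{bv} used this to cluster mixtures of arbitrary Gaussian distributions of small overlap. For $k$ balanced clusters their condition asks the within cluster variance in the Fisher's subspace to be of order $k^{-6}$, up to a logarithm. Nowakowska, Koronacki and Lipovetsky \cite{nkl} turned the idea into a method of dimension reduction for balanced mixtures, which applies hyperbolic weights and retains the first $k-1$ principal components. On the basis of simulations they expect the method to work when there are few clusters, and its failures for more clusters to disappear in large samples.

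A parallel line of work starts from the fourth moment matrix of \cite{cardoso}. It is shown in \cite{ppv} for this matrix, and in \cite{ics} for general invariant coordinate selection, that under a common covariance matrix all directions orthogonal to the Fisher's subspace share one eigenvalue. The subspace is therefore identified provided that none of its own eigenvalues equals this one, see also \cite{tandem}. For two clusters and fourth moments the condition fails exactly at the mixing proportion $(3-\sqrt3)/6\approx0.21$. As $1/5<0.21<1/4$, this already hints at a difference between four and five equal clusters, at least for fourth moments. The work closest to ours is \cite{becquart}. It treats more than two clusters, mainly when there is no within cluster variability or there are three collinear centers, and concludes that failures seem rare. In its numerical study of the fourth moment matrix of balanced Gaussian mixtures \cite[Section 2.4]{becquart}, all eigenvalues of the Fisher's subspace fall on the same side of the noise eigenvalue. For general non-Gaussian signals, \cite{tv} proves that one of two exponentially weighted matrices finds at least one informative direction. Methods that go beyond radial weights, such as \cite{gvx} or \cite{sos}, are not our subject.

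We know of no earlier result that counts the informative components in the worst case over the cluster centers, or that exhibits a failure for every weighting function.

\subsection{Model and notation}

We consider $n$ independent observations from a mixture $\sum_{l=1}^k\pi_lN(\mu_l,\mathbf\Sigma)$ in $\R^d$, where $d\ge k\ge2$, the matrix $\mathbf\Sigma$ is positive definite and the centers $\mu_l$ are affinely independent. The word \emph{mixture} always includes these assumptions. A mixture is \emph{balanced} if all its mixing factors $\pi_l>0$ equal $1/k$. The model of \cite{nkl} also admits unequal covariance matrices, which we discuss in Remark \ref{rem:het}.

Let $Y$ be an observation standardized to zero mean and identity covariance matrix, let $L$ be its label and let $m_l=\E[Y\mid L=l]$. The \emph{Fisher's subspace} $S^*$ is the span of $m_1,\dots,m_k$ and has dimension $k-1$. We regard the between cluster matrix $B=\sum_l\pi_lm_lm_l^T$ as an operator on $S^*$. Its mean eigenvalue $\bar\lambda$ is the \emph{structure distinctness coefficient} of \cite{nkl}. Operators on $S^*$ are extended by zero when they appear in $d\times d$ formulas. By $N_+(A)$ and $N_-(A)$ we denote the numbers of positive and negative eigenvalues of a symmetric matrix $A$.

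All procedures considered are affine invariant up to a rotation, so we may assume that the sample $Y_1,\dots,Y_n$ is drawn from the law of $Y$. Let $\hat y_i$ be $Y_i$ centered by the sample mean and multiplied by the inverse square root of the sample covariance matrix. In \cite{nkl} the isotropic data is $\hat y_i/\sqrt n$. The method proposed there is thus PCA of the sample covariance matrix $T_n$ of the points
\begin{equation}\label{eq:nkl}
\omega_i\hat y_i,\qquad \omega_i=\Bigl(1+\frac{\norm{\hat y_i}^2}{\alpha n}\Bigr)^{-1/2},
\end{equation}
with a fixed $\alpha>0$. Its quality is measured by $\sss$, the mean squared cosine of the principal angles between the sample Fisher's subspace and the span of the first $k-1$ principal components. We say that a principal component \emph{approaches} a subspace if the distance of the unit eigenvector from that subspace tends to zero almost surely as $n\to\infty$.

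More generally, a \emph{weight} is a measurable function $\omega$ on $(0,\infty)$ such that $\omega^2$ is not almost everywhere constant and $\abs{\omega(x)}\le K(x^{-1/2}+x^K)$ for some $K$. This covers hyperbolic, exponential and polynomial weights, trimming and projection onto the sphere. We write $T_\omega$ for the covariance matrix of $Z=\omega(\norm Y^2)Y$.

\subsection{Concept}

After weighting, all directions orthogonal to $S^*$ have the same variance, which we call the \emph{noise level}. The leading components are informative for as long as their variances exceed this level. Our question is how many of them are certain to do so.

For the method \eqref{eq:nkl} we count the positive eigenvalues of a matrix that depends linearly on $B$. Equal mixing factors fix its trace, and no single eigenvalue can account for the whole trace. This guarantees two components. The worst case numbers, obtained in Proposition \ref{prop:count}, are
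\[
\begin{array}{l|cccccc}
k&2&3&4&5&6&\ge7\\ \hline
\text{guaranteed components}&1&2&3&2&2\text{ or }3&2
\end{array}
\]

For an arbitrary weight we place the centers near a sphere in a line or in a plane and change their radii slightly. This moves almost all eigenvalues of $S^*$ across the noise level together, unless a certain derivative vanishes. A divisibility property of Laguerre polynomials shows that no weight can make it vanish for all such spheres. Hence every weight has a mixture that defeats it (Propositions \ref{prop:any} and \ref{prop:unequal}). The order of the quantifiers matters, as a given mixture defeats only isolated members of the hyperbolic family (Proposition \ref{prop:generic}).

\subsection{Content}
Section \ref{sec:trans} derives a formula for the covariance matrix of the transformed data. Section \ref{sec:hyp} counts the components guaranteed by the method of \cite{nkl}. Section \ref{sec:any} treats arbitrary weights, and Section \ref{sec:random} gives a modification that is consistent for all $k$. Section \ref{sec:conc} summarizes the results and states what remains open.

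%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Data transformation}\label{sec:trans}

\subsection{Isotropic transformation}

We first describe a standardized mixture by the matrix $B$ alone. For quantities indexed by clusters we write $\av v=\sum_l\pi_lv_l$, with products and functions taken entrywise. Let
\[
H=\{v\in\R^k:\av v=0\},\qquad \langle v,v'\rangle=\av{vv'},
\]
be the space of \emph{contrasts}. Transposes in $H$ refer to this inner product. Define $u_l\in H$ by $\langle u_l,v\rangle=v_l$ for all $v\in H$. Then $\av u=0$ and $\av{uu^T}=I$. In the balanced case the permutations of clusters act on $H$ orthogonally and irreducibly and permute the $u_l$. In particular, $\norm{u_l}^2=k-1$ in that case.

The map $v\mapsto\av{vm}$ from $H$ onto $S^*$ sends $u_l$ to $m_l$. Its polar decomposition lets us identify $S^*$ with $H$ isometrically so that $m_l=B^{1/2}u_l$. With $d'=d-k+1\ge1$ we obtain
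\begin{equation}\label{eq:model}
Y=(Y',Y'')\in H\oplus\R^{d'},\qquad Y'=B^{1/2}u_L+(I-B)^{1/2}G,
\end{equation}
where $G$ and $Y''$ are standard normal and $L,G,Y''$ are independent. So, up to affine maps, the mixtures with given mixing factors correspond to the operators $0\prec B\prec I$ on $H$. Open sets of mixtures are understood in this sense. As limiting cases we also use singular $B\succeq0$. Any points $m_l$ of a Euclidean space with $\av m=0$ define such a nonnegative operator by $v^TBv=\norm{\av{vm}}^2$, and then $u_l^TBu_l=\norm{m_l}^2$.

\subsection{Weighting}

For a function $f$ put $f_{[j]}(x)=\E f(x+\chi^2_j)$, so that $(f_{[i]})_{[j]}=f_{[i+j]}$ and
\begin{equation}\label{eq:chi}
e^{-x/2}f_{[2]}(x)=\frac12\int_x^\infty e^{-t/2}f(t)\,dt.
\end{equation}
For a weight $\omega$ let $w=\omega^2$. The functions $\omega_{[2]}$ and $w_{[4]}$ are continuous on $[0,\infty)$ and of polynomial growth. With $\xi=(I-B)^{1/2}u_L-B^{1/2}G$ we define an operator on $H$ by
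\begin{equation}\label{eq:R}
R(B)=\E\bigl[w_{[4]}(\norm Y^2)(\xi\xi^T-I)\bigr]-rr^T,\qquad r=\E\bigl[\omega_{[2]}(\norm Y^2)\,\xi\bigr].
\end{equation}

\begin{remark}\label{rem:R}
By dominated convergence $R$ is continuous on $0\preceq B\prec I$, singular $B$ included. In the balanced case $R(B)$ commutes with every permutation of clusters that commutes with $B$.
\end{remark}

The block form in the next lemma is the one known from \cite{ics,ppv}. What we need in addition is the factorization of the informative block.

\begin{lemma}\label{lem:block}
For every mixture and every weight we have $T_\omega=\nu I+D$, where
\[
\nu=\E\,w_{[2]}(\norm Y^2),\qquad D=C\,R(B)\,C,\qquad C=B^{1/2}(I-B)^{-1/2}.
\]
In particular, $T_\omega$ has $N_+(R(B))$ eigenvalues above the noise level $\nu$ and $N_-(R(B))$ below it, and their eigenvectors lie in $S^*$.
\end{lemma}

\begin{proof}
The proof is Gaussian integration by parts. We show that
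\begin{align}
\E[f(\norm Y^2)Y]&=C\,\E[f_{[2]}(\norm Y^2)\,\xi],\label{eq:first}\\
\E[f(\norm Y^2)YY^T]-\E[f_{[2]}(\norm Y^2)]\,I&=C\,\E[f_{[4]}(\norm Y^2)(\xi\xi^T-I)]\,C.\label{eq:second}
\end{align}
Every entry of these expressions is the integral of $f$ against a finite signed measure on $(0,\infty)$. It is thus enough to consider continuous $f$ of compact support. The identities then hold for bounded measurable $f$, and by truncation for $f=\omega$ in \eqref{eq:first} and $f=w$ in \eqref{eq:second}, which gives the lemma.

Let $\varphi$ be the standard normal density on $\R^d$, and evaluate $f$, $f_{[2]}$, $f_{[4]}$ at $\norm y^2$. From \eqref{eq:chi},
\[
\nabla(\varphi f_{[2]})=-\varphi f\,y,\qquad \nabla^2(\varphi f_{[4]})=\varphi\,(f\,yy^T-f_{[2]}I).
\]
Write the density of the $l$-th cluster as $\varphi\ell_l$. After integration by parts, the left sides of \eqref{eq:first} and \eqref{eq:second} become $\sum_l\pi_l\int\varphi f_{[2]}\nabla\ell_l$ and $\sum_l\pi_l\int\varphi f_{[4]}\nabla^2\ell_l$. The function $\ell_l$ depends on $y'$ only, and
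\[
\nabla\log\ell_l=(I-B)^{-1}(m_l-By'),\qquad \nabla^2\log\ell_l=-C^2.
\]
For $l=L$ and $y'=Y'$ formula \eqref{eq:model} gives $\nabla\ell_l/\ell_l=C\xi$, hence $\nabla^2\ell_l/\ell_l=C(\xi\xi^T-I)C$. This proves both identities.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Similarity between subspaces for hyperbolic weights}\label{sec:hyp}

\subsection{Large sample limit}

The weights \eqref{eq:nkl} flatten as $n$ grows, so the method is governed by the fourth moment matrix of \cite{cardoso,ppv}. For $B\succeq0$ define the operator
\[
\Gamma_B=(\tr B)I+2B-\av{(u^TBu)\,uu^T}
\]
on $H$. It is linear in $B$, and its quadratic form is
\begin{equation}\label{eq:gamma}
v^T\Gamma_Bv=\av{(\tr B-\norm m^2)\,v^2}+2\norm{\av{vm}}^2,\qquad \tr B=\av{\norm m^2}.
\end{equation}

\begin{lemma}\label{lem:limit}
Almost surely
\begin{equation}\label{eq:limit}
\alpha n\,(T_n-I)\longrightarrow-\E[\norm Y^2YY^T]=-(d+2)I+B^{1/2}\Gamma_BB^{1/2}.
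\end{equation}
The first $N=N_+(\Gamma_B)$ principal components approach $S^*$. If $\Gamma_B$ is nonsingular, the next $d'$ approach the orthogonal complement of $S^*$, and almost surely
\begin{equation}\label{eq:sss}
\sss\longrightarrow\frac{\max(N,\,2k-2-d)}{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
We have $T_n=\frac1n\sum_i\omega_i^2\hat y_i\hat y_i^T-zz^T$ with $z=\frac1n\sum_i(\omega_i-1)\hat y_i$. For $x_i=\norm{\hat y_i}^2/(\alpha n)$ the weights satisfy $\abs{\omega_i-1}\le x_i$ and $\abs{\omega_i^2-1+x_i}\le x_i^2$. All sample moments of the $\hat y_i$ converge almost surely to those of $Y$, which gives the limit.

For a centered vector $U$ with covariance matrix $A$, the matrix $\E[\norm U^2UU^T]-(\tr A)A-2A^2$ is a contraction of the fourth cumulant. It does not change when an independent Gaussian vector is added to $U$. Equating its values for $Y$ and $m_L$ gives the equality in \eqref{eq:limit}.

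By Sylvester's law of inertia the limit has $N$ eigenvalues above $-(d+2)$ and $N_-(\Gamma_B)$ below, with eigenvectors in $S^*$. The statements on components follow from continuity of spectral projections. For nonsingular $\Gamma_B$ exactly $\min(k-1-N,d')$ of the first $k-1$ components approach the complement of $S^*$, and the others approach $S^*$. The sample Fisher's subspace is spanned by the standardized sample cluster means and converges to $S^*$, so \eqref{eq:sss} follows.
\end{proof}

\subsection{Effect of the number of clusters}

The next lemma is where equal mixing factors enter.

\begin{lemma}\label{lem:trace}
In the balanced case $\Gamma_I=2I$, and for every $B\succeq0$
\[
\tr\Gamma_B=2\tr B,\qquad \Gamma_B\preceq(\tr B)I+B.
\]
If $k\ge3$ and $B\succ0$, then $\Gamma_B\prec2(\tr B)I$.
\end{lemma}

\begin{proof}
The two equalities follow from $\norm{u_l}^2=k-1$ and $\av{uu^T}=I$. Jensen's inequality gives $\av{\norm m^2v^2}\ge\norm{\av{vm}}^2=v^TBv$, which we insert into \eqref{eq:gamma}. Finally, a positive definite operator in dimension at least two satisfies $B\prec(\tr B)I$.
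\end{proof}

We can now state the first main result.

\begin{proposition}\label{prop:count}
Apply the method \eqref{eq:nkl}, with any fixed $\alpha>0$, to a balanced mixture.
\begin{enumerate}
\item[(a)] For every $k\ge3$ the first two principal components approach $S^*$.
\item[(b)] If $k\le4$, then $\sss\to1$ almost surely.
\item[(c)] If $k=5$ or $k\ge7$, there is a nonempty open set of mixtures for which the third principal component approaches the orthogonal complement of $S^*$. For these mixtures $\sss\to2/(k-1)$ whenever $d\ge2k-4$. The smallest Mahalanobis distance between two centers is unbounded on this set.
\item[(d)] If $k=6$, then $N_-(\Gamma_B)\ge2$ on a nonempty open set of mixtures, so at most three components are guaranteed.
\item[(e)] If $\bar\lambda\ge(k-2)/(k-1)$, then $\sss\to1$ almost surely. For even $k\ge6$ no smaller threshold has this property.
\end{enumerate}
\end{proposition}

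\begin{proof}
By Lemma \ref{lem:limit} it remains to find the signs of the eigenvalues of $\Gamma_B$. Note that $\det\Gamma_B$ is a nonzero polynomial in $B$, as $\Gamma_I=2I$. So $\Gamma_B$ is nonsingular on a dense open set.

(a) By Lemma \ref{lem:trace} the largest eigenvalue of $\Gamma_B$ is smaller than its trace. The remaining eigenvalues have a positive sum, so $N_+(\Gamma_B)\ge2$.

(b) For $k=2$ we have $\Gamma_B=2B$, and $k=3$ is covered by (a). For $k=4$ use the orthonormal basis $(1,1,-1,-1)$, $(1,-1,1,-1)$, $(1,-1,-1,1)$ of $H$. The entrywise product of any two of these vectors is the third. Hence the $(i,j)$ entry of $\av{(u^TBu)uu^T}$ is $\tr B$ for $i=j$ and $2B_{ij}$ for $i\ne j$, and
\[
\Gamma_B=2\diag(B_{11},B_{22},B_{33})\succ0.
\]

(c) We first give centers, not yet affinely independent, for which \eqref{eq:gamma} is negative definite on a subspace of dimension $k-3$.

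For $k=2p+1$ place $p$ centers at $1$, $p$ at $-1$ and one at $0$ on a line. Then $\tr B=1-1/k$. The contrasts supported in one of the two groups span a space of dimension $2p-2=k-3$. On this space $\av{vm}=0$ and $v^T\Gamma_Bv=-\av{v^2}/k$.

For $k=2p\ge8$ take a unit vector $e$ and a regular simplex $\zeta_1,\dots,\zeta_p$, centered at zero and orthogonal to $e$, with $\norm{\zeta_l}^2=3p-2$. Place one center at $0$, a group of $p-1$ centers at $-pe$, and a group of $p$ centers at the points $(p-1)e+\zeta_l$. Then $\av m=0$ and $\tr B=p^2-\frac12$. A unit contrast in the first group has $\av{vm}=0$ and $v^T\Gamma_Bv=-\frac12$. In the second group $\norm{m_l}^2=p^2+p-1$, and a unit contrast has $\norm{\av{vm}}^2=(3p-2)/(2p-2)$, so
\[
v^T\Gamma_Bv=\frac72-p+\frac1{p-1}<0\qquad\text{for }p\ge4.
\]
There are no cross terms between the groups, and the dimensions add up to $(p-2)+(p-1)=k-3$.

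Negative definiteness on a subspace survives the addition of $\varepsilon I$ to $B$. Together with (a), this shows that the operators $B\succ0$ with $N_+(\Gamma_B)=2$ and $N_-(\Gamma_B)=k-3$ form a nonempty open cone. Its part with $B\prec I$ is the required set. By openness the cone contains some $B$ with largest eigenvalue $1$ and a corresponding unit eigenvector $b$ with distinct entries. In the mixture given by $\rho B$, $\rho<1$, the squared Mahalanobis distance between centers $l$ and $l'$ is at least $\rho(b_l-b_{l'})^2/(1-\rho)$. This tends to infinity as $\rho\uparrow1$.

(d) For the centers $1,1,0,0,-1,-1$ the form \eqref{eq:gamma} equals $-\av{v^2}/3$ on the span of the contrasts within the two outer pairs. We perturb as in (c).

(e) We may assume $k\ge3$. The operator $W=I-B\succ0$ has trace $(k-1)(1-\bar\lambda)\le1$, so Lemma \ref{lem:trace} gives $\Gamma_B=2I-\Gamma_W\succ0$.

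For even $k\ge6$ let $\sigma\in H$ have entries $\pm1$, and let $x$ be a unit contrast supported on two indices where $\sigma_l=1$. For $B=I-\sigma\sigma^T-\varepsilon xx^T$ with $0<\varepsilon<1$ we have $B\sigma=0$, and so
\[
v^T\Gamma_B\,\sigma=\varepsilon\,\av{(x^2-1)\sigma v}.
\]
This vanishes for $v=\sigma$. It does not vanish for all $v\in H$, because $(x^2-1)\sigma$ takes both values $1$ and $-1$. Thus $\Gamma_B$ has a negative eigenvalue. The same holds for all nearby mixtures, whose $\bar\lambda$ is arbitrarily close to $(k-2-\varepsilon)/(k-1)$. For those with nonsingular $\Gamma_B$ the limit \eqref{eq:sss} is less than $1$.
\end{proof}

So the small number of clusters anticipated in \cite{nkl} is exactly four, and the pattern observed for balanced mixtures in \cite{becquart} holds for all affinely independent centers only up to that number. A larger sample does not help in (c). Indeed, these mixtures may be presented in coordinates where $\mathbf\Sigma=I$. Plain PCA is then consistent, and the transformation lowers the limiting similarity from $1$ to $2/(k-1)$ when $d\ge2k-4$. On the other hand, the plot of the first two components asymptotically shows a part of the Fisher's subspace for every $k\ge3$, with no separation assumed.

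\begin{remark}\label{rem:het}
The common covariance matrix cannot be dropped from the guarantee, even for $k=2$. Let the first coordinate be the balanced mixture of $N(\frac12,\frac54)$ and $N(-\frac12,\frac14)$, and let the others be independent standard normal. The first coordinate has excess kurtosis $5/8$, so the Fisher's direction is asymptotically the last principal component.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Arbitrary weights}\label{sec:any}

One may suspect that Proposition \ref{prop:count}(c) is a defect of fourth moments, to be cured by a weight that does not flatten. In this section we fix an arbitrary weight $\omega$, which may depend on $d$, $k$ and the mixing factors, and work at the population level.

\subsection{Degenerate structures}

We evaluate $R$ at multiples of projections. For $0<\lambda<1$, $x\in\R^s$ and a standard normal vector $g$ in $\R^s$, where $s\in\{1,2\}$, put
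\begin{equation}\label{eq:psi}
\psi_\lambda(\norm x^2)=\E\,h\bigl(\norm{\sqrt\lambda\,x+\sqrt{1-\lambda}\,g}^2\bigr),\qquad h=w_{[d-s+4]}.
\end{equation}
Define $\theta_\lambda$ in the same way with $\omega_{[d-s+2]}$ in place of $h$. These are Gaussian convolutions, so $\psi_\lambda$ and $\theta_\lambda$ are smooth on $(0,\infty)$.

\begin{lemma}\label{lem:proj}
Let $\Pi$ be an orthogonal projection of rank $s$ in $H$ and let $q_l=\norm{\Pi u_l}^2$. For every unit contrast $v$ with $\Pi v=0$,
\begin{equation}\label{eq:proj}
v^TR(\lambda\Pi)\,v=\av{\psi_\lambda(q)(v^2-1)}-\bigl(\av{\theta_\lambda(q)\,v}\bigr)^2.
\end{equation}
If $q_l=q_*$ on the support of $v$, this equals $\psi_\lambda(q_*)-\av{\psi_\lambda(q)}$.
\end{lemma}

\begin{proof}
For $B=\lambda\Pi$ we have $\langle\xi,v\rangle=v_L$. Moreover, $\norm Y^2$ is the sum of $\norm{\sqrt\lambda\,\Pi u_L+\sqrt{1-\lambda}\,\Pi G}^2$ and a $\chi^2_{d-s}$ variable independent of $(L,\Pi G)$. Conditioning on $L$ in \eqref{eq:R} gives \eqref{eq:proj}. The last statement follows from $\av v=0$ and $\av{v^2}=1$.
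\end{proof}

The monic orthogonal polynomials of the $\chi^2_s$ distribution are the rescaled Laguerre polynomials
\[
P_j(q)=\sum_{i=0}^j(-1)^i\binom ji\,q^{j-i}\prod_{t=1}^i(s+2j-2t).
\]
Their coefficients are integers. Recall that $q$ is an \emph{algebraic unit} if $q$ and $1/q$ are both algebraic integers. The next lemma is the step that covers all weights at once.

\begin{lemma}\label{lem:arith}
There are numbers $c_j$, with $c_j\ne0$ for some $j\ge1$, such that
\begin{equation}\label{eq:mehler}
\psi_\lambda(q)=\sum_{j\ge0}c_j\lambda^jP_j(q)\qquad(0<\lambda<1,\ q>0).
\end{equation}
If $s=1$ and $q>0$ is an algebraic unit, or if $s=2$ and $q=2$, then $\psi_\lambda'(q)\ne0$ for some $\lambda\in(0,1)$. In particular this holds for $q=s$ in both cases.
\end{lemma}

\begin{proof}
Expand $h=\sum_jc_jP_j$ in $L^2(\chi^2_s)$. The polynomial $P_j(\norm x^2)$ is orthogonal, for the Gaussian measure, to all polynomials of degree less than $2j$, as averaging over rotations shows. By Mehler's formula \cite[Chapter 4]{janson} the operator in \eqref{eq:psi} therefore multiplies it by $(\sqrt\lambda)^{2j}$. For fixed $x$ the kernel of this operator and its $x$-derivatives are square integrable for the Gaussian measure. So \eqref{eq:mehler} holds pointwise and may be differentiated in $q$ term by term.

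If all $c_j$ with $j\ge1$ vanished, $h$ would be constant, and so would be $w_{[2i]}$ for large $i$. By \eqref{eq:chi}, if $f_{[2]}$ is constant then $f$ is constant almost everywhere. Repeating this step we would find that $w$ is constant almost everywhere, which is excluded.

As $\psi'_\lambda(q)$ is a power series in $\lambda$, it remains to show that $P_j'(q)\ne0$ for every $j\ge1$. This is clear for $j=1$. For $j\ge2$ we have
\[
\frac{P_j'(q)}j=q^{j-1}+\sum_{i=1}^{j-1}(-1)^i\binom{j-1}i\,q^{j-1-i}\prod_{t=1}^i(s+2j-2t).
\]
For $s=1$ each product is divisible by $2j-1$. If a unit $q$ were a root, division by $(2j-1)q^{j-1}$ would show that $1/(2j-1)$ is an algebraic integer, which is false. For $s=q=2$ each product equals $2^ij(j-1)\cdots(j-i+1)$. So $P_j'(2)/(2^{j-1}j)$ is an integer congruent to $1$ modulo $j$, and it is not zero.
\end{proof}

\subsection{Equal mixing factors}

The second main result shows that the number of usable directions stays bounded as $k$ grows, whatever the weight.

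\begin{proposition}\label{prop:any}
Let $d\ge k\ge5$ and let $\omega$ be any weight.
\begin{enumerate}
\item[(a)] For a nonempty open set of balanced mixtures, $T_\omega$ has at least $k-4$ eigenvalues below the noise level, hence at most three above it. For another such set the same holds with ``below'' and ``above'' exchanged.
\item[(b)] There is a balanced mixture for which at most four eigenvalues of $T_\omega$ differ from the noise level. If $k$ is even or $k=5$, four may be replaced by three.
\end{enumerate}
\end{proposition}

\begin{proof}
We construct $k$ points in $\R^s$, with zero mean and identity covariance matrix, that depend continuously on a small parameter $t$. Their $s$ coordinate vectors are then orthonormal in $H$. For the projection $\Pi_t$ onto their span, $q_l$ is the squared norm of the $l$-th point.

For even $k=2p_1+2$ take $s=1$ and $t=t_1$. Place two groups $A_1^\pm$ of $p_1$ points at $\pm\sqrt{1+t_1}$, and the two remaining points at $\pm\sqrt{1-p_1t_1}$.

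For odd $k$ take $s=2$ and $t=(t_1,t_2)$, and write $k=2p_1+2p_2+1$ with $1\le p_1\le p_2\le p_1+1$. Place one point at $(x_0,0)$, and groups $A_i^\pm$ of $p_i$ points at $(x_i,\pm\sqrt{2+t_i-x_i^2})$ for $i=1,2$, where
\begin{gather*}
x_0=\sqrt{2-2p_1t_1-2p_2t_2},\qquad \beta=\Bigl(\frac{k-x_0^2}{k-1}-\frac{x_0^2}{(k-1)^2}\Bigr)^{1/2},\\
x_1=-\frac{x_0}{k-1}+\beta\sqrt{\frac{p_2}{p_1}},\qquad x_2=-\frac{x_0}{k-1}-\beta\sqrt{\frac{p_1}{p_2}}.
\end{gather*}
At $t=0$ we have $\beta^2=k(k-3)/(k-1)^2\in(0,1)$. Since $1\le p_2/p_1\le2$, this gives $\abs{x_1}<\sqrt2$ and $\abs{x_2}<1+\sqrt2/4<\sqrt2$, so the points are well defined for small $t$. The first coordinates have sum $0$ and sum of squares $k$, and the squared norms add up to $2k$. The other moment conditions follow from the symmetry in the first axis.

In both cases $q_l=s+t_i$ on $A_i^\pm$, all $q_l$ are $s+O(\norm t)$, and $\av q=s$. By Lemma \ref{lem:arith} we can fix $\lambda$ with $\psi_\lambda'(s)\ne0$. Taylor's formula gives
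\begin{equation}\label{eq:sign}
\gamma_i(t):=\psi_\lambda(s+t_i)-\av{\psi_\lambda(q)}=\psi_\lambda'(s)\,t_i+O(\norm t^2).
\end{equation}

(a) Take all $t_i$ equal, small and nonzero. Let $V$ consist of the contrasts in the kernel of $\Pi_t$ that vanish outside the groups. There are $3-s$ points outside the groups, so $\dim V\ge(k-1)-s-(3-s)=k-4$. By Lemma \ref{lem:proj}, $v^TR(\lambda\Pi_t)v=\gamma_1(t)$ for all unit $v\in V$, and by \eqref{eq:sign} we can give this number either sign. By continuity $R(B)$ is definite on $V$, with the chosen sign, for all $B\succ0$ near $\lambda\Pi_t$. Lemma \ref{lem:block} completes the argument.

(b) First let $k\ge6$, so that $J=\{i:p_i\ge2\}$ is nonempty. Set $t_i=0$ for $i\notin J$ and consider $B=\lambda\Pi_t+\varepsilon I$ with $0\le\varepsilon<1-\lambda$. This operator commutes with the permutations within each group. It also commutes with a permutation induced by the reflection of the configuration, which exchanges $A_i^+$ and $A_i^-$. By Remark \ref{rem:R} so does $R(B)$.

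The contrast of two indices spans the $(-1)$-eigenspace of their transposition. For two indices of one group it is therefore an eigenvector of $R(B)$. By symmetry the eigenvalue is the same for all pairs within $A_i^+$ or within $A_i^-$. Call it $\gamma_i(t,\varepsilon)$. It is continuous in $(t,\varepsilon)$, and $\gamma_i(t,0)=\gamma_i(t)$ by Lemma \ref{lem:proj}.

By \eqref{eq:sign}, for small $\delta>0$ the function $\psi_\lambda'(s)\gamma_i(t,0)$ is positive on the face $t_i=\delta$ of the cube $[-\delta,\delta]^J$ and negative on the face $t_i=-\delta$. This remains true for a small fixed $\varepsilon>0$. The Poincar\'e--Miranda theorem \cite{kulpa} states that continuous functions with such signs on opposite faces have a common zero in the cube. At this zero $0\prec B\prec I$, and the kernel of $R(B)$ has dimension at least $\sum_i2(p_i-1)$. This is $k-4$ for even $k$ and $k-5$ for odd $k$, so the rank of $R(B)$ is at most three or four respectively.

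For $k=5$ note that $R(I/2)$ commutes with all permutations, so it equals $cI$ for some $c$. If $c=0$ we are done. Otherwise (a) provides a mixture $B_1$ such that $R(B_1)$ has an eigenvalue of the sign opposite to $c$. Then $R$ is singular, hence of rank at most three, somewhere on the segment from $I/2$ to $B_1$.
\end{proof}

Part (a) means that no weight guarantees more than three components at a prescribed end of the spectrum. The guarantee of Proposition \ref{prop:count}(a) is thus within one of the best possible. Part (b) also excludes rules that use both ends. The eigenspace of $\nu$ there contains all noise directions together with some directions of $S^*$. A rotation within it changes $S^*$ and leaves both the covariance matrix and $T_\omega$ unchanged, so these two matrices do not determine $S^*$.

\subsection{Unequal mixing factors}

For $k\ge4$ a different choice of mixing factors does not help, and the exception at $k=4$ turns out to require exact balance.

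\begin{proposition}\label{prop:unequal}
Fix $d\ge k\ge4$ and the mixing factors. A weight for which $S^*$ is spanned by the first $k-1$ eigenvectors of $T_\omega$ for all mixtures, or by the last $k-1$ for all mixtures, exists if and only if $k=4$ and $\pi_1=\dots=\pi_4=\frac14$.
\end{proposition}

\begin{proof}
For $\omega(x)=\sqrt x$ the equality in \eqref{eq:limit} gives $D=-B^{1/2}\Gamma_BB^{1/2}-(\E Z)(\E Z)^T$. For four equal factors $\Gamma_B\succ0$, so $D$ is negative definite on $S^*$ and the last three eigenvectors span $S^*$.

For the converse it suffices, by continuity and Lemma \ref{lem:block}, to show that $v^TR(B)v$ takes both signs as $v$ and $0\preceq B\prec I$ vary. In view of Proposition \ref{prop:any} we may assume $\pi_1\ne\pi_2$. Let $A=\{1,2\}$, $\pi_A=\pi_1+\pi_2$ and $q_*=(1-\pi_A)/\pi_A$. Let $b$ be the unit contrast equal to $\sqrt{q_*}$ on $A$ and to $-1/\sqrt{q_*}$ elsewhere. We use Lemma \ref{lem:proj} with $s=1$ and $\Pi=bb^T$. Since $k\ge4$, there are unit contrasts supported in $A$ and in its complement. They give the values
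\[
(1-\pi_A)\Delta_\lambda\quad\text{and}\quad-\pi_A\Delta_\lambda,\qquad\text{where }\Delta_\lambda=\psi_\lambda(q_*)-\psi_\lambda(1/q_*).
\]
So we are done unless $\Delta_\lambda=0$ for all $\lambda$.

In that case \eqref{eq:mehler} shows that $q_*$ is a root of $x^j(P_j(x)-P_j(1/x))$ for some $j\ge1$. This is a monic integer polynomial with constant term $-1$, so $q_*$ is an algebraic unit. By Lemma \ref{lem:arith} we can fix $\lambda$ with $\psi_\lambda'(q_*)\ne0$. Let $\eta$ be a unit contrast supported in $A$. It is proportional to $(\pi_2,-\pi_1,0,\dots,0)$, so $\av{\eta^3}\ne0$. Put
\[
b_t=b\cos t+\eta\sin t,\qquad v_t=\eta\cos t-b\sin t.
\]
As $\Delta_\lambda=0$, we have entrywise $\psi_\lambda(b_t^2)=\psi_\lambda(q_*)+2t\sqrt{q_*}\,\psi_\lambda'(q_*)\,\eta+O(t^2)$. Also $\av{\theta_\lambda(b_t^2)v_t}=O(t)$, because it vanishes at $t=0$. By \eqref{eq:proj},
\[
v_t^TR(\lambda b_tb_t^T)\,v_t=2t\sqrt{q_*}\,\psi_\lambda'(q_*)\,\av{\eta^3}+O(t^2),
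\]
which takes both signs for small $t$.
\end{proof}

\begin{remark}
Propositions \ref{prop:any} and \ref{prop:unequal} also hold for the uncentered matrix $\E[w(\norm Y^2)YY^T]$. One deletes $rr^T$ from \eqref{eq:R} and the square from \eqref{eq:proj}. They therefore apply to invariant coordinate selection based on the covariance matrix and any one-step weighted scatter matrix of this form.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Random weighting parameter}\label{sec:random}

The mixture in Proposition \ref{prop:any}(b) is chosen after the weight. We now fix the mixture and vary the hyperbolic weight $\omega_a(x)=(a+x)^{-1/2}$, $a>0$. Up to a constant factor this is \eqref{eq:nkl} with $\alpha=a/n$. Random weighting parameters are used in \cite{gvx}. Analyticity in the parameter and selection by distance from a reference eigenvalue are used in \cite{tv}. The additional point here is that a single radial matrix yields every direction.

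\begin{proposition}\label{prop:generic}
For every mixture, with any $k$ and any mixing factors, the following holds for all $a>0$ outside a set with no accumulation point in $(0,\infty)$. The matrix $T_{\omega_a}$ has exactly $k-1$ eigenvalues different from the noise level, and their eigenvectors span $S^*$.
\end{proposition}

\begin{proof}
We continue the block $D=D(a)$ of Lemma \ref{lem:block} to complex $a$ and show that it is invertible near the far end of the negative axis. Let $f$ be the density of $Q=\norm Y^2$, let $Y''_1$ be one noise coordinate, and put
\[
M(x)=f(x)\,\E[Y'Y'^T-(Y_1'')^2I\mid Q=x],\qquad \mu(x)=f(x)\,\E[Y'\mid Q=x].
\]
These functions are continuous and integrable on $(0,\infty)$, and $f$ is bounded because $d\ge2$. On $S^*$ we have
\[
D(a)=\int_0^\infty\frac{M(t)}{a+t}\,dt-z(a)z(a)^T,\qquad z(a)=\int_0^\infty\frac{\mu(t)}{\sqrt{a+t}}\,dt.
\]
With the principal square root, $D$ is holomorphic on $\mathbb C\setminus(-\infty,0]$. It suffices to show that $\det D$ is not identically zero there.

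The density of $Y$ is $\varphi(y)\ell(y')$, where $\ell=\sum_l\pi_l\ell_l$ is positive and continuous. Since $B\succ0$, it is bounded by $Ke^{-c\norm{y'}^2}$ for some $c>0$. The joint density of $(Y',Q)$ is proportional to
\[
e^{-x/2}\,\ell(y')\,(x-\norm{y'}^2)^{d'/2-1},\qquad \norm{y'}^2<x.
\]
When it is integrated over $y'$, with or without a factor $\norm{y'}^2$, the region $\norm{y'}^2>x/2$ makes an exponentially small relative contribution as $x\to\infty$. On the rest the last factor is comparable to $x^{d'/2-1}$. Hence
\[
f(x)\asymp x^{d'/2-1}e^{-x/2},\qquad \E[\norm{Y'}^2\mid Q=x]=O(1).
\]
By symmetry of the noise coordinates, $\E[(Y_1'')^2\mid Q=x]=x/d'+O(1)$. It follows that $M(x)=-f(x)\,(xI/d'+O(1))$, and that $\norm{\mu}\le K'f$ on $(0,\infty)$ for a constant $K'$.

Now let $a=-x+i\varepsilon$ and $\varepsilon\downarrow0$. The imaginary part of the integral of $M$ is a Poisson integral and tends to $-\pi M(x)$. By dominated convergence $z(a)\to z_+-iz_-$, where, as $x\to\infty$,
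\[
z_+=\int_x^\infty\frac{\mu(t)\,dt}{\sqrt{t-x}}=O(f(x)),\qquad z_-=\int_0^x\frac{\mu(t)\,dt}{\sqrt{x-t}}=O(1).
\]
Therefore
\[
\lim_{\varepsilon\downarrow0}\operatorname{Im}D(-x+i\varepsilon)=-\pi M(x)+z_+z_-^T+z_-z_+^T=f(x)\Bigl(\frac{\pi x}{d'}\,I+O(1)\Bigr).
\]
For large $x$ and then small $\varepsilon$, the complex symmetric matrix $D(a)$ has a positive definite imaginary part. So $\operatorname{Im}(v^*D(a)v)>0$ for all complex $v\ne0$, and $D(a)$ is invertible.
\end{proof}

The formula for $\nu$ in Lemma \ref{lem:block} involves no labels, which leads to an estimator.

\begin{corollary}\label{cor:est}
Draw $a$ once, independently of the data, from a continuous distribution on $(0,\infty)$. Compute the sample covariance matrix of the points $\hat y_i/\sqrt{a+\norm{\hat y_i}^2}$, and retain the $k-1$ eigenvectors whose eigenvalues are farthest from
\[
\hat\nu=\frac1{2n}\sum_{i=1}^n\int_0^\infty\frac{e^{-t/2}\,dt}{a+\norm{\hat y_i}^2+t}.
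\]
For every mixture their span converges to $S^*$ almost surely.
\end{corollary}

\begin{proof}
With probability one $a$ avoids the countable exceptional set of Proposition \ref{prop:generic}. The functions of $\hat y_i$ being averaged are bounded and Lipschitz, and $\frac1n\sum_i\norm{\hat y_i-Y_i}\to0$ almost surely. By the law of large numbers the sample matrix tends to $T_{\omega_a}$ and $\hat\nu$ tends to $\nu$. Continuity of spectral projections gives the claim.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:conc}

For balanced clusters with a common covariance matrix, isotropization followed by hyperbolic weighting and PCA is consistent for all affinely independent centers exactly when $k\le4$. With more clusters it still delivers two directions of the Fisher's subspace, and all of them if $\bar\lambda\ge(k-2)/(k-1)$. The limitation belongs to radial weighting as such. For $k\ge5$ no fixed weight guarantees more than three leading components, and each leaves a part of the subspace unidentified for some mixture. Drawing the weighting parameter at random and selecting components on both sides of the noise level restores consistency for every $k$.

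Two counts remain undecided. For the method of \cite{nkl} and $k=6$ we have not determined whether the guaranteed number is two or three. For general $k\ge5$ we do not know whether some other weight attains three. In addition, all sample statements above concern fixed $d$ and $n\to\infty$, and Corollary \ref{cor:est} does not say how large the sample must be.

\end{document}
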